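# Submodular multi-labeling and vertex happiness with $r$ labels per element

Claude

*Autonomous unpublished manuscript*

## Abstract

The submodular multi-labeling (Sub-ML) problem and its special case, the minimum unhappy vertices (MUHV) problem, give each element one of $k$ labels and can be approximated within $2-\frac2k$. We study these problems when each element must receive $r$ labels. If every $r$-set of labels is allowed, we give a $(10\sqrt r+5)$-approximation algorithm and prove that this order of growth is optimal. For every $k\ge 2r$, a ratio below $(\sqrt r-1)/4$ requires exponentially many value queries for Sub-ML, and is NP-hard for MUHV assuming the Unique Games Conjecture.

If the allowed $r$-sets form an arbitrary family, we give a $(22r+3)$-approximation algorithm. We prove a lower bound of $\Omega(r/\log r)$, in the same two senses, for the bases of a linear matroid. If the allowed sets are the root-to-leaf paths of a tree whose leaves all have depth $r$, we give a $19$-approximation algorithm. The algorithms apply to every non-negative submodular function vanishing on the empty set, and their ratios do not depend on $k$.

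## 1 Introduction

Xu, Zhang, Goebel and Lin [20] studied the following *minimum unhappy vertices* (MUHV) problem. A graph $G=(V,E)$ has non-negative vertex weights $w$, and some of its vertices are pre-colored. One must color the others so as to minimize the weight of the vertices that have a differently colored neighbor.

Let $\partial(X)$ be the set of vertices of $X$ with a neighbor outside $X$, and let $S_i$ be the $i$-th color class. The objective is $\sum_i f(S_i)$ for the submodular function $f(X)=w(\partial(X))$. Allowing any non-negative submodular $f$ gives the *submodular multi-labeling* (Sub-ML) problem.

These problems model the prediction of attributes in social and citation networks. In such networks a vertex usually has several attributes, as an article has several keywords. We therefore consider the following version.

Let $L$ be a set of $k$ labels, let $1\le r<k$, and let $\mathcal R$ be a family of $r$-subsets of $L$, called *admissible*. An instance of Sub-ML$(\mathcal R)$ consists of:

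- a ground set $V$;
- a submodular function $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, given by a value oracle;
- a non-empty set of *terminals* in $V$, each with a pre-assigned admissible set.

A *labeling* is a map $B:V\to\mathcal R$ that extends the pre-assignment. The goal is to minimize
$$\sum_{i\in L}f(S_i),\qquad S_i=\{v: i\in B(v)\}.$$
We write MUHV$(\mathcal R)$ for the case $f(X)=w(\partial(X))$. In that case a vertex $v$ pays $w(v)$ for each of its labels that some neighbor lacks. The original problems are the case $r=1$.

### 1.1 Related research

Zhang and Li [21] introduced vertex happiness. For $r=1$, Chekuri and Ene [3] rounded a relaxation based on the Lovász extension within a factor $2$. Ene, Vondrák and Wu [6] improved the factor to $2-\frac2k$. They proved it optimal in the value oracle model, and for hypergraph multiway cut under the Unique Games Conjecture (UGC) [7]. Xu et al. [20] obtained the corresponding algorithm and UGC-hardness for MUHV. Later work treats monotone functions [2] and matroid constraints on the choice of terminals [1], still with one label per element.

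Several labels per element have been studied for costs on *edges*. Chen et al. [4] round fractional $r$-sets while preserving marginals and stretching pairwise distances by $O(\log k)$. Naor et al. [14] reduce the stretch to $O(\log r)$. When $f$ is a graph cut function, Sub-ML$(\mathcal R)$ is the $0$-extension problem [5] for the Hamming metric on $\mathcal R$. These pairwise guarantees do not control large neighborhoods or general submodular costs. We know of no earlier approximation result for Sub-ML$(\mathcal R)$ with general $f$ and $r\ge2$.

A recent preprint [15] announces a proof of the UGC. We keep the conjecture as an explicit hypothesis wherever it is used.

### 1.2 Our contributions

Our main result is that, when all $r$-sets are admissible and $k\ge 2r$, the best approximation ratio in the value oracle model is $\Theta(\sqrt r)$. The same holds for MUHV if the UGC is true and $\mathrm P\ne\mathrm{NP}$. The table places this result beside two others.

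| Admissible sets | Algorithm | Lower bound |
|---|---|---|
| all $r$-subsets | $10\sqrt r+5$ | $(\sqrt r-1)/4$, for each $k\ge2r$ |
| an arbitrary family of $r$-subsets | $22r+3$ | $\Omega(r/\log r)$, for the bases of some linear matroid |
| root-to-leaf paths, all of length $r$ | $19$ | $2-\frac2k$ already at $r=1$ [6, 20] |

The algorithms are deterministic. They run in time polynomial in $|V|$, $k$ and the encoding length of the values of $f$. The lower bounds are unconditional query bounds for Sub-ML$(\mathcal R)$, and NP-hardness results under the UGC for MUHV$(\mathcal R)$.

The growth in the first row comes from the asymmetry of $f$. For symmetric $f$, which includes graph cuts, the same problem has a $2$-approximation for every $r$.

Several proofs build on known ideas. The $\sqrt r$ lower bound uses a telescoping argument over scales, known as coarse differentiation (see [10]). The algorithm for arbitrary families adapts Razborov's random-function argument for submodular complexity measures [16] to a setting where complements are expensive. The passage from gap instances to hardness follows [6, 12, 19].

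### 1.3 Organization

Section 2 contains the relaxation, three uncrossing lemmas, and a theorem that turns gap instances into hardness results. Sections 3, 4 and 5 treat the three rows of the table. Section 6 concludes. The appendices prove the hardness theorem of Section 2.

## 2 Preliminaries

The Lovász extension of $f$ is $\hat f(x)=\int_0^1 f(\{v:x(v)>\theta\})\,d\theta$ for $x\in[0,1]^V$. It is convex [11]. We use the relaxation
$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{i\in L}\hat f(y_i)\\
\text{subject to}\quad&\textstyle\sum_{i\in L}y_i(v)=r,\quad 0\le y_i(v)\le1&&\text{for all }v,i,\\
&y_i(v)=1&&\text{if $i$ is pre-assigned to $v$}.
\end{aligned}\tag{CP}
$$
As in [3], the ellipsoid method solves it in polynomial time. Let (CP$^+$) be the stronger relaxation in which each vector $(y_i(v))_{i\in L}$ must be a convex combination of indicator vectors of admissible sets. We write $y$ for the solution being rounded and $\Lambda$ for its value.

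**Normalization.** Lowering $f(V)$ to $0$ preserves submodularity. It lowers the cost of a labeling by at most $rf(V)$, since at most $r$ of the sets $S_i$ equal $V$. Convexity gives $rf(V)\le\sum_i\hat f(y_i)$. We therefore analyze the algorithms assuming $f(V)=0$, and add $1$ to the resulting ratio.

Under this assumption, put $\hat f(x)=\int_{\mathbb R}f(\{x>\theta\})\,d\theta$ for all $x\in\mathbb R^V$. This function is non-negative, positively homogeneous, and unchanged when a constant is added to $x$. It also satisfies
$$
\hat f(x+x')\le\hat f(x)+\hat f(x'),\qquad
\hat f(x\vee x')+\hat f(x\wedge x')\le\hat f(x)+\hat f(x'),\tag{1}
$$
where $\vee$ and $\wedge$ are the pointwise maximum and minimum. The first inequality follows from convexity, and the second from submodularity on each level set.

For each $v$, let $y_{(1)}(v)\ge\dots\ge y_{(k)}(v)$ be the numbers $y_i(v)$ in sorted order.

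**Lemma 1.** *We have $\sum_t\hat f(y_{(t)})\le\Lambda$, and $\hat f(-y_{(t)})\le\Lambda$ for every $t$.*

*Proof.* A sorting network turns the $y_i$ into the $y_{(t)}$ by repeatedly replacing two functions with their maximum and minimum. So (1) gives the first claim. The second follows from $-y_{(t)}=\sum_{s\ne t}y_{(s)}-r$. ∎

For a threshold $\theta\in(0,1)$, define
$$A_i=\{y_i>\theta\},\qquad \nu=\sum_i\mathbf 1_{A_i},\qquad D_t=\{\nu<t\}=\{y_{(t)}\le\theta\}.$$
If $\theta$ is uniform on an interval of length $1/b$, then the definition of $\hat f$ and Lemma 1 give
$$\mathbb E\sum_if(A_i)\le b\Lambda,\qquad \mathbb E f(D_t)\le b\Lambda.\tag{2}$$

The next two lemmas concern arbitrary sets $X_1,\dots,X_k\subseteq V$. We say that $v$ *has* the label $i$ if $v\in X_i$, and we call $\sum_if(X_i)$ the cost.

**Lemma 2.** *Suppose that each element has at most $d$ labels, where $d$ is an integer. For every $W\subseteq V$,*
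$$\sum_if(X_i\cap W)\le\sum_if(X_i)+d\,f(W).$$
*Consequently, relabeling all elements outside $W$ with one fixed $r$-set increases the cost by at most $d\,f(W)+r\,f(V\setminus W)$.*

*Proof.* Let $g_i=(d\,\mathbf 1_W)\vee\sum_{j\le i}\mathbf 1_{X_j}$. The function $x=g_{i-1}+\mathbf 1_{X_i}$ takes values in $\{0,\dots,d+1\}$. It satisfies $x\wedge d=g_i$ and $\{x>d\}=X_i\cap W$. Hence
$$\hat f(g_i)+f(X_i\cap W)=\hat f(x)\le\hat f(g_{i-1})+f(X_i).$$
Summing over $i$ proves the inequality, since $\hat f(g_0)=d\,f(W)$. Adding $V\setminus W$ to $r$ of the sets costs at most $r\,f(V\setminus W)$ more. ∎

**Lemma 3.** *For any $D\subseteq V$, each of the following operations increases the cost by at most $f(D)$:*

1. *every element of $D$ gains the first label that it lacks, if there is one;*
2. *every element outside $D$ loses the first label that it has, if there is one.*

*Proof.* Put $Y_0=D$. The first operation produces the sets $X_i'=X_i\cup Y_{i-1}$, where $Y_i=X_i\cap Y_{i-1}$. The second produces $X_i'=X_i\cap Y_{i-1}$, where $Y_i=X_i\cup Y_{i-1}$. In both cases $f(X_i')+f(Y_i)\le f(X_i)+f(Y_{i-1})$. Sum over $i$. ∎

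Our lower bounds use *hypergraph instances*. Such an instance has hyperedges $e\subseteq V$ with weights $w_e\ge0$. A labeling costs $\sum_ew_e\operatorname{cost}_e(B)$, where
$$\operatorname{cost}_e(B)=r-\Bigl|\bigcap_{v\in e}B(v)\Bigr|.$$
This is Sub-ML$(\mathcal R)$ for $f(X)=\sum_ew_e\mathbf 1[v_e\in X,\ e\not\subseteq X]$, where $v_e$ is any fixed member of $e$. In the relaxations, the hyperedge $e$ contributes $w_e\bigl(r-\sum_i\min_{v\in e}y_i(v)\bigr)$.

A *local solution* consists of distributions $\mu_v$ on $\mathcal R$ and $\mu_e$ on $\mathcal R^e$, such that $\mu_e$ has marginal $\mu_v$ at each $v\in e$. For a terminal, $\mu_v$ is concentrated on its pre-assigned set. The *value* of the local solution is $\sum_ew_e\mathbb E_{\mu_e}\operatorname{cost}_e$. Its label marginals form a solution of (CP$^+$) of no greater value.

**Theorem 4.** *Fix $\mathcal R$. Suppose that a hypergraph instance has optimum at least $c^*>0$ and a local solution of value at most $c$, where $c>0$ and all weights and probabilities are rational. Let $\gamma<c^*/c$.*

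*(a) Any randomized algorithm that $\gamma$-approximates Sub-ML$(\mathcal R)$ with probability at least $2/3$ needs $2^{\Omega(n)}$ value queries on $n$-element instances.*

*(b) Assuming the UGC, it is NP-hard to $\gamma$-approximate MUHV$(\mathcal R)$.*

This is a version of the results of [6]. Their UGC statement requires a not-equal predicate, which is not among our costs when $r>1$. We give full proofs in Appendices A and B.

## 3 The problem with all $r$-sets admissible

Thresholding gives an element the wrong number of labels, and Lemma 3 repairs one unit of error at a time. We repair only the elements whose fractional vectors are close to an $r$-set, and give the others a default set $B_0$. Closeness is measured by
$$\Phi=\sum_{t>r}y_{(t)}=\sum_{t\le r}\bigl(1-y_{(t)}\bigr).$$
The two expressions and Lemma 1 give
$$\hat f(\Phi)+\hat f(-\Phi)\le\Lambda.\tag{3}$$

> **Algorithm A**
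> 1. Solve (CP). Put $\rho_0=2\sqrt r/5$ and fix an $r$-set $B_0$.
> 2. Draw $\theta\in(\frac12,\frac34)$ and $\rho\in(0,\rho_0)$ uniformly and independently. Compute $A_i$, $\nu$ and $D_t$, and give the label $i$ to the elements of $A_i$.
> 3. For each integer $t$ with $\max\{1,r+1-4\rho\}\le t\le r$, add the first missing label to every element of $D_t$.
> 4. For each integer $t$ with $r<t\le\min\{k,r+2\rho\}$, remove the first label of every element outside $D_t$.
> 5. Relabel all elements outside $W=\{\Phi\le\rho\}$ with $B_0$.

The function $\nu$ and the sets $D_t$ are not updated during Steps 3 and 4.

**Theorem 5.** *When all $r$-sets are admissible, Sub-ML$(\mathcal R)$ has a deterministic polynomial-time $(10\sqrt r+5)$-approximation algorithm.*

*Proof.* Steps 3 and 4 move the number of labels of $v$ from $\nu(v)$ toward $r$, without passing it. Let $v\in W$.

- If $\nu(v)<r$, then $(r-\nu(v))/4\le\Phi(v)\le\rho$. So Step 3 includes every $t$ with $\nu(v)<t\le r$.
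- If $\nu(v)>r$, then $(\nu(v)-r)/2\le\Phi(v)\le\rho$. So Step 4 includes every $t$ with $r<t\le\nu(v)$.

Thus every element ends with exactly $r$ labels. A terminal has $\nu=r$ and $\Phi=0$, so it keeps its pre-assigned set.

By (2), the expected cost after Step 2 is at most $4\Lambda$. Steps 3 and 4 perform at most $6\rho$ operations. Given $\rho$, each adds at most $4\Lambda$ in expectation, by Lemma 3 and (2). Together they add at most $12\rho_0\Lambda$ in expectation.

Since $\theta>\frac12$, no element has more than $2r$ labels before Step 5. By Lemma 2 and (3), that step adds in expectation at most
$$2r\,\mathbb Ef(W)+r\,\mathbb Ef(V\setminus W)\le\frac{2r}{\rho_0}\bigl(\hat f(-\Phi)+\hat f(\Phi)\bigr)\le\frac{2r}{\rho_0}\Lambda.$$
The total is at most $(4+12\rho_0+2r/\rho_0)\Lambda\le(4+10\sqrt r)\Lambda$, and normalization adds $1$ to the ratio.

The output changes only when $\theta$ passes a value $y_i(v)$, or $\rho$ passes a value $\Phi(v)$ or a multiple of $\frac14$. We can therefore try all outcomes and keep the best. ∎

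**Corollary 6.** *If all $r$-sets are admissible and $f(X)=f(V\setminus X)$ for all $X$, there is a polynomial-time $2$-approximation algorithm.*

*Proof.* For each $i$, let $A_i$ minimize $f$ among the sets that contain exactly those terminals having the label $i$. Then $\sum_if(A_i)$ is at most the optimum. Define $\nu$ and $D_t=\{\nu<t\}$ from these sets. Perform Step 3 for all $t\le r$ and Step 4 for all $t>r$. By symmetry and (1), the added cost is at most $\sum_tf(D_t)=\hat f(\nu)\le\sum_if(A_i)$. ∎

We next construct a matching gap instance. Let $L$ contain the labels $1,\dots,r$ and $1',\dots,r'$. Encode each $x\in\{0,1\}^r$ by the $r$-set
$$A(x)=\{j:x_j=1\}\cup\{1',\dots,(r-|x|)'\}.$$
Changing a coordinate of $x$ from $0$ to $1$ removes just the label $(r-|x|)'$, *whichever coordinate is changed*. In particular $|A(x)\setminus A(x')|\le\|x-x'\|_1$.

Fix a rational $\lambda$ close to $\sqrt r$. Let $m$ be a large perfect square, and put
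$$N=2^m,\qquad\beta=\lambda/N,\qquad p(t)=1-(1-\beta)^{\max\{t,0\}}.$$
The *scales* are the $m$ numbers $s=1,2,4,\dots,2^{m-1}$. The instance is as follows.

- There is a terminal $t_x$ with the set $A(x)$ for every $x\in\{0,1\}^r$.
- The other elements form the grid $P=\{1-N,\dots,N\}^r$. For $u\in P$, let $\pi_u$ be the product distribution on $\{0,1\}^r$ with $\Pr[x_j=1]=p(u_j)$.
- Each pair $\{u,t_x\}$ is a hyperedge, called an *anchor*, of weight $2\pi_u(x)/(\lambda|P|)$.
- For each $u\in P$ and each scale $s$, there is a *star* $e(u,s)=P\cap\{u,u+s\mathbf e_1,\dots,u+s\mathbf e_r\}$ of weight $1/(m\beta s|P|)$.
- Each star $e(u,1)$ has a second copy of weight $1/(\sqrt m\,\beta|P|)$.

**Lemma 7.** *This instance has a rational local solution of value at most $1+r/\lambda^2+1/\sqrt m$.*

*Proof.* Let $\mu_u$ be the distribution of $A(x)$ for $x\sim\pi_u$. The anchors contribute at most
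$$\frac2\lambda\cdot\frac r{2N}\sum_{t\ge0}2p(t)(1-p(t))=\frac{2r}{\lambda N}\cdot\frac{1-\beta}{\beta(2-\beta)}\le\frac r{\lambda^2}.$$

For the star $e(u,s)$, put
$$q_j=\frac{p(u_j+s)-p(u_j)}{1-p(u_j)}\le\beta s.$$
Draw $x\sim\pi_u$ and an independent uniform $\omega\in[0,1]$. Give $u$ the set $A(x)$. Give $u+s\mathbf e_j$ the set $A(x+\mathbf e_j)$ if $x_j=0$ and $\omega<q_j$, and the set $A(x)$ otherwise. These choices have the required marginals.

All changed neighbors lose the same label. So the star costs at most $1$, and it costs $0$ when $\omega\ge\beta s$. The stars and their copies therefore contribute at most $1+1/\sqrt m$. ∎

This local solution is cheap because a star that is cut can carry many different sets, all missing the same label. We show that, for a cheap labeling, stars carrying three or more sets are negligible on average over the scales.

**Lemma 8.** *Suppose that a coloring of $Q=\{-1,\dots,3\}^2$ gives different colors to $(0,0)$, $(1,0)$ and $(0,1)$. Then there are points $z-v,z,z+v\in Q$ such that the color of $z$ differs from both other colors.*

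*Proof.* Assume not. Then, whenever $z$ and $z'$ have different colors and $2z-z'\in Q$, the point $2z-z'$ has the color of $z$.

Call the three given colors $a,b,c$, in order. Then $(2,0)$ has color $b$ and $(0,2)$ has color $c$. Their midpoint $(1,1)$ has one of these colors, and by symmetry we may take it to be $b$. The rule now gives, successively,
$$(-1,1)\mapsto c,\qquad(1,-1)\mapsto a,\qquad(1,3)\mapsto b,$$
using $z=(0,1),(0,0),(1,1)$. It also gives
$$(-1,0)\mapsto a,\qquad(1,2)\mapsto c,\qquad(1,3)\mapsto c,$$
using $z=(0,0),(0,1),(1,2)$. This is a contradiction. ∎

In the next two lemmas, $u$ is uniform in $P$, and implicit constants depend only on $r$ and $\lambda$.

**Lemma 9.** *Let $B$ be a labeling of cost at most $r/\lambda$. Let $\tau_s$ be the probability that $B$ takes at least three values on $e(u,s)$. Then $\sum_s\tau_s/s=O(\sqrt m/N)$.*

*Proof.* Identify $P$ with the group $\mathbb Z_{2N}^r$. For $v\in\mathbb Z^r$, put
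$$\delta(v)=\Pr[B(u)\ne B(u+v)],\qquad \kappa(v)=\Pr\bigl[B(u)\notin\{B(u-v),B(u+v)\}\bigr].$$
A step $\mathbf e_j$ wraps around with probability $1/(2N)$. Otherwise both of its ends lie in $e(u,1)$. The weight of the second copies and the bound on the cost give
$$\delta(\mathbf e_j)\le\frac1{2N}+\sqrt m\,\beta\,\frac r\lambda=O(\sqrt m/N).$$
By the triangle inequality, $\delta(v)=O(\|v\|_1\sqrt m/N)$.

For any $a,b,c$, we have $\mathbf 1[b\notin\{a,c\}]\le\mathbf 1[a\ne b]+\mathbf 1[b\ne c]-\mathbf 1[a\ne c]$. Hence $\kappa(v)\le2\delta(v)-\delta(2v)$, and the sum over the scales telescopes:
$$\sum_s\frac{\kappa(sv)}s\le2\sum_s\Bigl(\frac{\delta(sv)}s-\frac{\delta(2sv)}{2s}\Bigr)\le2\delta(v).\tag{4}$$

If $B$ takes at least three values on $e(u,s)$, then $B(u)$, $B(u+s\mathbf e_j)$ and $B(u+s\mathbf e_l)$ are distinct for some $j\ne l$. Apply Lemma 8 to the coloring $(a,b)\mapsto B(u+sa\mathbf e_j+sb\mathbf e_l)$. By a union bound and translation invariance, $\tau_s\le\sum_v\kappa(sv)$. Here $v$ runs over a fixed list of $O(1)$ vectors of length $O(1)$. The claim follows from (4). ∎

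**Lemma 10.** *Every labeling costs at least $\dfrac{r(1-1/\lambda)}{2\lambda}-O(1/\sqrt m)$.*

*Proof.* We may assume that the labeling $B$ costs at most $r/\lambda$. Draw $x\sim\pi_u$ and put $a=\mathbb E|A(x)\setminus B(u)|$. The anchors cost $2a/\lambda$.

Write $B_j(u)=\mathbf 1[j\in B(u)]$ for $1\le j\le r$. Since $A(x)$ and $B(u)$ have the same size, $\sum_j\mathbb E|B_j(u)-x_j|\le2a$. Moreover $\frac1N\sum_{t=1}^Np(t)\ge1-1/\lambda$. Therefore
$$\Delta:=\sum_{j=1}^r\bigl(\mathbb E[B_j\mid u_j>0]-\mathbb E[B_j\mid u_j\le0]\bigr)\ge r(1-1/\lambda)-4a.\tag{5}$$

Fix a scale $s$. Let $\operatorname{up}_s(u)$ count the indices $j$ such that $u+s\mathbf e_j\in P$ and $j\in B(u+s\mathbf e_j)\setminus B(u)$.

For each $j$, join every $u$ with $u_j\le0$ to $u+N\mathbf e_j$ by $N/s$ steps of length $s$. The difference $B_j(u+N\mathbf e_j)-B_j(u)$ is at most the number of these steps on which $B_j$ increases. Each step lies on at most $N/s$ of the paths. Summing over $j$ and the $|P|/2$ starting points gives
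$$\mathbb E\operatorname{up}_s(u)\ge\frac{s\Delta}{2N}.$$

If $B$ takes only the values $B(u)$ and $B'$ on $e(u,s)$, then $\operatorname{up}_s(u)\le|B'\setminus B(u)|=\operatorname{cost}_{e(u,s)}(B)$. In every case $\operatorname{up}_s(u)\le r$. So, by Lemma 9, the stars cost at least
$$\sum_s\frac1{m\beta s}\Bigl(\frac{s\Delta}{2N}-r\tau_s\Bigr)=\frac\Delta{2\lambda}-O(1/\sqrt m).$$
Add the cost $2a/\lambda$ of the anchors and apply (5). ∎

Let $m\to\infty$ and then $\lambda\to\sqrt r$. The ratio of the bounds in Lemmas 10 and 7 tends to $(\sqrt r-1)/4$. With Theorem 4, this proves the following.

**Theorem 11.** *Fix $k\ge2r$, let all $r$-sets be admissible, and let $\gamma<(\sqrt r-1)/4$. The integrality gap of (CP) exceeds $\gamma$. A $\gamma$-approximation for Sub-ML$(\mathcal R)$ needs exponentially many value queries. Assuming the UGC, a $\gamma$-approximation for MUHV$(\mathcal R)$ is NP-hard.*

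## 4 The problem with an arbitrary admissible family

For a general family, an element keeps its thresholded set only if some terminal has that set. This condition can be a complicated function of the $A_i$. The next lemma bounds its cost regardless of its complexity.

The proof follows Razborov's induction on random functions [16]; see also [17]. His argument uses the complements of the input sets, whose total cost is not controlled here. We avoid them by carrying the offset $\nu$ through the induction.

**Lemma 12.** *Let $A_1,\dots,A_k\subseteq V$, and put $z_i=\mathbf 1_{A_i}$, $z=(z_1,\dots,z_k)$ and $\nu=\sum_iz_i$. Every function $\varphi:\{0,1\}^k\to\{0,1\}$ satisfies*
$$\hat f(\nu+\varphi(z))+\hat f(\nu+1-\varphi(z))\le4\sum_if(A_i).$$

*Proof.* Put $\nu_j=z_1+\dots+z_j$. Let $c_j=\mathbb E\hat f(\nu_j+g(z_1,\dots,z_j))$, where $g$ is a uniformly random Boolean function of $j$ variables. Then $c_0=0$.

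Take independent uniformly random Boolean functions $g^0,g^1$ of $j-1$ variables, evaluated at $z_1,\dots,z_{j-1}$. Put
$$x=\nu_{j-1}+g^0,\qquad x'=\nu_{j-1}+g^1+2z_j-1.$$
We have $x\ge x'$ where $z_j=0$, and $x\le x'$ where $z_j=1$. Thus
$$x\vee x'=\nu_j+g^{z_j},\qquad x\wedge x'=\nu_j+g^{1-z_j}-1.$$
Both $g^{z_j}$ and $g^{1-z_j}$ are uniformly random Boolean functions of $j$ variables. By (1), $2c_j\le2c_{j-1}+2f(A_j)$. Hence $c_k\le\sum_if(A_i)$.

Write $[g]=\hat f(\nu+g(z))$ and $\bar g=1-g$. By (1), $[g\vee h]+[g\wedge h]\le[g]+[h]$. Let $g$ be uniformly random, and put $h=g\oplus\varphi$. Then
$$\varphi=(g\vee h)\wedge(\bar g\vee\bar h),\qquad\bar\varphi=(g\wedge h)\vee(\bar g\wedge\bar h).$$
It follows that $[\varphi]+[\bar\varphi]\le[g]+[h]+[\bar g]+[\bar h]$. Each term on the right has expectation $c_k$. ∎

> **Algorithm B**
> 1. Solve (CP), and let $B_0$ be one of the pre-assigned sets.
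> 2. Draw $\theta\in(\frac12,1)$ uniformly.
> 3. Give $v$ the set $\{i:y_i(v)>\theta\}$ if that set is pre-assigned to some terminal. Otherwise give it $B_0$.

**Theorem 13.** *For every family $\mathcal R$ of $r$-sets, Sub-ML$(\mathcal R)$ has a deterministic polynomial-time $(22r+3)$-approximation algorithm. It needs no description of $\mathcal R$ beyond the pre-assigned sets.*

*Proof.* The output of Algorithm B is a labeling. Let $\varphi$ be the indicator of the pre-assigned sets, and let $W=\{\varphi(z)=1\}$. Put
$$U=\{\nu+\varphi(z)>r\},\qquad U'=\{\nu+1-\varphi(z)>r\}.$$
Since $\varphi$ vanishes on sets whose size is not $r$, we have $W=U\cap D_{r+1}$ and $V\setminus W=U'\cup D_r$.

The sets $U$ and $U'$ are level sets of integer-valued functions. So Lemma 12 and (2) give $\mathbb E[f(U)+f(U')]\le8\Lambda$. By Lemma 2 with $d=2r$, the expected cost is at most
$$\mathbb E\Bigl[\sum_if(A_i)+2r\bigl(f(U)+f(D_{r+1})\bigr)+r\bigl(f(U')+f(D_r)\bigr)\Bigr]\le(2+22r)\Lambda.$$
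Add $1$ to the ratio for normalization, and try all distinct thresholds. ∎

The ratio $O(\sqrt r)$ does not extend even to matroids. Let $r\ge200$, and put $h=\lceil r/2\rceil$ and $m=\lfloor r/(24\ln r)\rfloor$. Take a prime $q\ge r2^{r+2}$. The labels are the non-zero vectors of $\mathbb F_q^r$, and $\mathcal R$ is the family of bases.

The *support* of a vector in a basis $U$ is the set of members of $U$ that have non-zero coefficients in its expansion. Given a map $\pi:U\to\{1,\dots,m\}$, call an $h$-set $C\subseteq U$ *balanced* if
$$w_b:=\frac{|C\cap\pi^{-1}(b)|}h\in\Bigl[\frac1{2m},\frac3{2m}\Bigr]\quad\text{for every }b.$$
The instance is as follows.

- There is a terminal $t_U$ with the set $U$ for every basis $U$.
- There is an element $v_Z$ for every set $Z=U+j$, where $U$ is a basis in which $j$ has support of size $h$. The set $Z$ contains a unique circuit $\Gamma(Z)$, consisting of $j$ and its support.
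- For every $U$ and $\pi$, the hyperedge $e(U,\pi)$ consists of $t_U$ and all $v_{U+j}$ for which the support of $j$ is balanced. These hyperedges have equal weights, summing to $1$.

**Lemma 14.** *This instance has a rational local solution of value at most $2r/m$, and (CP$^+$) has value at most $2$.*

*Proof.* Let $\mu_{v_Z}$ be uniform on the bases $Z-i$ with $i\in\Gamma(Z)$. Each label of $U$ then has marginal at least $1-\frac1{h+1}$ throughout $e(U,\pi)$. So (CP$^+$) has value at most $r/(h+1)\le2$.

To define the distribution for $e(U,\pi)$, draw $b,b'\in\{1,\dots,m\}$ uniformly and independently. Use this one pair for all members $v_{U+j}$, as follows. With probability $1/(h+1)$, omit $j$ from $U+j$. Otherwise let $C$ be the support of $j$. Select $b$ with probability $\frac12(1+m(w_b-w_{b'}))$, and $b'$ with the remaining probability. Omit a uniformly random element of $C$ among those that $\pi$ maps to the selected value.

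The selection probability lies in $[0,1]$ because $C$ is balanced. A given value $a$ is selected with probability $\frac2m\cdot\frac12(1+mw_a-1)=w_a$. So the omitted label is uniform on $C+j$, as required.

Only labels in $\pi^{-1}(\{b,b'\})$ are ever omitted from $U$. Their expected number is at most $2r/m$. ∎

**Lemma 15.** *Every labeling of this instance costs at least $r/4$.*

*Proof.* Let $B$ be a labeling. A basis contains no circuit, so we can choose $d(Z)\in\Gamma(Z)\setminus B(v_Z)$ for each $Z$. For a basis $U$ and an $h$-set $C\subseteq U$, call $(U,C)$ *bad* if $d(U+j)=j$ for every $j$ with support $C$.

Choose $(U,C)$ uniformly, and choose $i\in C$ uniformly. Condition on $U-i$, $C-i$ and $\operatorname{span}C$. Then $i$ is uniform on $\operatorname{span}C\setminus\operatorname{span}(C-i)$.

Suppose that one value $i$ gives a bad pair $(U,C)$, and let $i'$ have support $C$. Then $d(U+i')=i'$. In the basis $U-i+i'$, the vector $i$ has support $C-i+i'$. Since $d(U+i')\ne i$, the value $i'$ does not give a bad pair. Such vectors $i'$ form a fraction $(1-1/q)^{h-1}\ge1-h/q$ of the possible values.

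Thus a uniform pair is bad with probability at most $h/q$. By a union bound over $C$, at least $3/4$ of the bases belong to no bad pair.

Fix such a basis $U$. The labels of $U$ of the form $d(U+j)$ meet every $h$-subset of $U$. There are therefore at least $r-h+1\ge r/2$ of them. Fix a witness $j$ for each. By the Chernoff bound, the support of $j$ is unbalanced for a random $\pi$ with probability at most
$$2m\,e^{-h/(12m)}\le2m/r\le1/3.$$
When the support is balanced, the label $d(U+j)$ contributes $1$ to the cost of $e(U,\pi)$. So the total cost is at least $\frac34\cdot\frac r2\cdot\frac23=\frac r4$. ∎

Lemmas 14 and 15, with Theorem 4, give the following.

**Theorem 16.** *For every $r\ge200$, there is a linear matroid of rank $r$ whose family $\mathcal R$ of bases has these properties. The integrality gap of (CP$^+$) is at least $r/8$. For every $\gamma<\frac18\lfloor r/(24\ln r)\rfloor$, a $\gamma$-approximation for Sub-ML$(\mathcal R)$ needs exponentially many value queries, and a $\gamma$-approximation for MUHV$(\mathcal R)$ is NP-hard assuming the UGC.*

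## 5 The problem with hierarchical labels

Consider a rooted tree whose leaves all have depth $r$. The labels are its non-root nodes, and the admissible sets are its root-to-leaf paths without the root. Each element thus receives a topic, a subtopic, and so on.

Here (CP$^+$) has a polynomial-size description. Put $y_{\rm root}=1$, and require $y_a$ to equal the sum over the children of $a$ for each internal node $a$. We round only at geometrically spaced heights, in the spirit of metric labeling on hierarchically separated trees [9].

Leaves have height $0$ and the root has height $r$. Let $\Lambda_h$ be the sum of $\hat f(y_a)$ over the nodes of height $h$, so that $\Lambda_r=0$. Put $I_t=\{2^t-1,\dots,2^{t+1}-2\}$, and let $\tau$ be the index with $r\in I_\tau$. For $t<\tau$, choose $h_t\in I_t$ to minimize $\Lambda_{h_t}$. Put $h_\tau=r$. Then $h_0=0$ and
$$\sum_t2^t\Lambda_{h_t}\le\Lambda.\tag{6}$$
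We call the nodes at the heights $h_t$ *checkpoints*.

> **Algorithm C**
> 1. Solve (CP$^+$) and choose the checkpoints. Fix a path from each checkpoint down to a leaf.
> 2. Draw $\theta\in(\frac12,1)$ uniformly, and put $A_a=\{y_a>\theta\}$.
> 3. For each $v$, find the lowest checkpoint $a$ with $v\in A_a$. Give $v$ the path from the root to $a$, continued by the fixed path below $a$.

**Theorem 17.** *For hierarchical labels with all leaves at the same depth, Sub-ML$(\mathcal R)$ has a deterministic polynomial-time $19$-approximation algorithm.*

*Proof.* The sets $A_a$ are disjoint at each height and nested along the tree. So Step 3 is well defined, and terminals keep their paths.

Let $Q_t$ be the set of elements that lie in no $A_a$ of height $h_t$. The functions $y_a$ at one height sum to $1$. Applying (2) to that height alone gives
$$\mathbb E\sum_{a\text{ at }h_t}f(A_a)\le2\Lambda_{h_t},\qquad\mathbb Ef(Q_t)\le2\Lambda_{h_t}.$$
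For $a$ at height $h_t$ with $t\ge1$, the elements whose lowest checkpoint is $a$ form the set $R_a=A_a\cap Q_{t-1}$. Lemma 2 with $d=1$ gives
$$\mathbb E\sum_{a\text{ at }h_t}f(R_a)\le2\Lambda_{h_t}+2\Lambda_{h_{t-1}}.$$

Each final set $S_i$ is a union of sets $A_a$ and $R_a$, used as follows. Let $a$ have height $h_t$.

- If $t<\tau$, then $A_a$ is used for $a$ and its ancestors below height $h_{t+1}$. There are $h_{t+1}-h_t\le3\cdot2^t$ such labels.
- If $t\ge1$, then $R_a$ is used for the $h_t\le2^{t+1}$ labels on the fixed path strictly below $a$.

Since $f$ is subadditive, the expected cost is at most $(6+4+8)\sum_t2^t\Lambda_{h_t}$. By (6), this is at most $18\Lambda$. Add $1$ to the ratio for normalization, and try all distinct thresholds. ∎

## 6 Conclusions

With $r$ labels per element, Sub-ML can still be approximated within a factor independent of the number of labels. For unrestricted $r$-sets and $k\ge2r$, the best factor in the value oracle model is $\Theta(\sqrt r)$. Under the UGC, vertex happiness is already this hard. For hierarchies with all leaves at one depth, the factor is constant.

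For arbitrary families, the worst-case integrality gap is $\Theta(r)$. Our bounds on approximability there differ by a logarithmic factor, which we leave open.

## Appendix A. Proof of Theorem 4(a)

We use Vondrák's smoothing method [19]. Constants in $O(\cdot)$ depend only on the given instance and local solution.

Let $\Omega_v$ be the support of $\mu_v$. Take a variable $\xi_{v,a}\in[0,1]$ for each $v\in V$ and $a\in\Omega_v$. Put $\bar\xi_{v,a}=\sum_b\mu_v(b)\xi_{v,b}$ and $D(\xi)=\|\xi-\bar\xi\|_2$. Define
$$F(\xi)=\sum_ew_e\,\mathbb E_{a\sim\mu_e}\Bigl[\xi_{v_e,a_{v_e}}-\prod_{v\in e}\xi_{v,a_v}\Bigr],\qquad G(\xi)=F(\bar\xi).$$
On the unit cube, both polynomials are non-negative and all their second partial derivatives are non-positive. Both vanish at $0$.

Suppose that $\xi=\bar\xi$. By consistency of the marginals, $\partial F/\partial\xi_{v,a}$ is then $\mu_v(a)$ times a quantity independent of $a$. So $F$ and $G$ have equal values and equal gradients at such points. Taylor's theorem gives
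$$|F-G|=O(D^2),\qquad\|\nabla(F-G)\|=O(D).\tag{7}$$

Fix a small $\eta>0$. For some $\delta\in(0,\eta)$, there is a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\delta]$, equals $1$ on $[\eta,\infty)$, and satisfies $|t\chi'(t)|,|t^2\chi''(t)|\le\eta$. To obtain it, apply a fixed smooth step function to $\ln(t/\delta)/\ln(\eta/\delta)$ and take $\delta$ small.

Put $H=(1-\chi(D))G+\chi(D)F$. The first and second derivatives of $\chi(D)$ are $O(\eta/D)$ and $O(\eta/D^2)$. By (7), every second partial derivative of $H$ is at most $O(\eta)$. Also $|H-F|=O(\eta^2)$.

Let $\sigma=\sum_{v,a}\mu_v(a)\xi_{v,a}$ and $J=K\eta\,\sigma(|V|-\sigma)$. For a large enough constant $K$, all second partial derivatives of $H+J$ and $G+J$ are at most $-\eta$.

The new ground set is $V\times\{1,\dots,N\}$, where all $N\mu_v(a)$ are integers. Copies of terminals keep their pre-assigned sets. For each $v$, partition its copies uniformly at random into parts of sizes $N\mu_v(a)$, indexed by $a\in\Omega_v$. Let $\xi(X)_{v,a}$ be the fraction of the part $(v,a)$ that lies in $X$. Put
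$$f_1(X)=(H+J)(\xi(X)),\qquad f_0(X)=(G+J)(\xi(X)).$$
Both functions are non-negative and submodular, and both vanish at $\emptyset$. The function $f_0$ does not depend on the partitions. Their second differences are at most $-\eta/N^2$, so for large $N$ we may round all values down to multiples of $N^{-3}$. This preserves these properties and changes costs by $o(1)$.

Giving the part $(v,a)$ the set $a$ costs at most $c+O(\eta)$ under $f_1$.

In contrast, take any labeling of the copies, and label each $v\in V$ as an independent uniformly random copy of it. The expected cost in the given instance is exactly $\sum_iG(\xi(S_i))$. So every labeling costs at least $c^*-o(1)$ under $f_0$.

For a fixed $X$, Hoeffding's inequality for sampling without replacement gives $D(\xi(X))\le\delta$, except with probability $2^{-\Omega(N)}$. When this inequality holds, $f_1(X)=f_0(X)$.

Fix the random bits of an algorithm that makes $Q$ queries, and run it on $f_0$. With probability at least $1-(Q+k)2^{-\Omega(N)}$ over the partitions, $f_1$ agrees with $f_0$ on all queried sets and all $k$ output sets. The algorithm then returns the same labeling on $f_1$, at cost at least $c^*-o(1)$. For small $\eta$, this is not a $\gamma$-approximation. Hence $Q=2^{\Omega(N)}$. ∎

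## Appendix B. Proof of Theorem 4(b)

It suffices to prove hardness for hypergraph instances. Indeed, as in [20], give the original elements weight $0$, and add for each hyperedge $e$ a vertex of weight $w_e$ adjacent to all its members. This vertex pays at least $w_e\operatorname{cost}_e(B)$, with equality when it copies the set of any member of $e$.

The reduction follows [6, 12]. We use the UGC in its left-regular form [7, 18]. A unique game is a bipartite graph on $X\cup Y$, regular on $X$, with a permutation $\pi_{xy}$ of $\{1,\dots,M\}$ on each edge. An assignment $\ell$ satisfies $xy$ if $\pi_{xy}(\ell(x))=\ell(y)$. The conjecture says that for every $\zeta>0$ there is an $M$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.

We also use the Majority is Stablest theorem [13] in the following form. Fix a finite probability space $(\Omega,\mu)$ and $\varepsilon\in(0,1)$. Let $a\sim\mu^M$, and obtain $a'$ by resampling each coordinate independently with probability $\varepsilon$. There are $d$ and $\tau>0$, independent of $M$, such that every $F:\Omega^M\to[0,1]$ whose degree-$d$ influences are all at most $\tau$ satisfies
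$$\mathbb E[F(a)F(a')]\le\Pr[Z\le t,\ Z'\le t]+\varepsilon.$$
Here $Z,Z'$ are standard Gaussians of correlation $1-\varepsilon$, and $\Pr[Z\le t]=\mathbb EF$.

If also $\eta\le\mathbb EF\le1-\eta$, then
$$\mathbb EF-\mathbb E[F(a)F(a')]\ge\kappa_\eta\sqrt\varepsilon-\varepsilon\tag{8}$$
for some $\kappa_\eta>0$. This holds because $Z\in[t-\sqrt\varepsilon,t]$ with probability $\Omega_\eta(\sqrt\varepsilon)$, and in that event $Z'>t$ with probability $\Omega_\eta(1)$.

**Construction.** Choose small constants in the order $\eta,\varepsilon,\zeta$, with $\eta<1/|\mathcal R|$ and $\varepsilon^{1/4}$ rational. Let $\Omega_v$ be the support of $\mu_v$, and choose $d,\tau$ valid for all the spaces $(\Omega_v,\mu_v)$.

The new elements are the triples $(v,y,a)$ with $v\in V$, $y\in Y$ and $a\in\Omega_v^M$. Such a triple inherits the pre-assigned set of $v$, if there is one. Define $a^{xy}$ by $(a^{xy})_{\pi_{xy}(j)}=a_j$. There are two kinds of hyperedges, with weights proportional to the probabilities below.

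- *Main hyperedges*, of total weight $w_e$ for each $e$. Draw $x\in X$ uniformly, and draw an independent random neighbor $y_v$ for each $v\in e$. Draw $(a_{v,j})_{v\in e}\sim\mu_e$ independently for $j=1,\dots,M$. Output $\{(v,y_v,a_v^{xy_v}):v\in e\}$.
- *Noise hyperedges*, of total weight $\varepsilon^{-3/4}$ for each $v$. Draw $x$ uniformly, two independent random neighbors $y,y'$, and a pair $a,a'$ as above for $\mu_v$. Output $\{(v,y,a^{xy}),(v,y',(a')^{xy'})\}$.

The instance has polynomial size, since $V$ and $M$ are fixed.

**Completeness.** Suppose that $\ell$ satisfies a fraction $1-\zeta$ of the edges. Give $(v,y,a)$ the set $a_{\ell(y)}$. When all sampled game edges are satisfied, a main hyperedge receives sets distributed as $\mu_e$, and a noise hyperedge is cut with probability at most $\varepsilon$. The cost is at most $c+r|V|\varepsilon^{1/4}+O_\varepsilon(\zeta)$.

**Soundness.** Suppose that the game has value at most $\zeta$, and let $B$ be a labeling of cost at most $c^*$. For $b\in\mathcal R$, put
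$$F_{x,v,b}(a)=\Pr_y[B(v,y,a^{xy})=b].$$
Given $x$, a noise hyperedge for $v$ is cut with probability
$$N_{x,v}=\sum_b\bigl(\mathbb EF_{x,v,b}-\mathbb E[F_{x,v,b}(a)F_{x,v,b}(a')]\bigr).$$
Every summand is non-negative. A cut hyperedge costs at least $1$, so $\mathbb E_x\sum_vN_{x,v}\le c^*\varepsilon^{3/4}$.

Call $x$ *typical* if $\sum_vN_{x,v}\le\varepsilon^{2/3}$ and all degree-$d$ influences of all $F_{x,v,b}$ are at most $\tau$. By Markov's inequality, the first condition fails for at most a fraction $c^*\varepsilon^{1/12}$ of $X$.

The second condition fails for at most a fraction $\eta$, by the decoding argument of [8]. For each $y$, list the coordinates of degree-$d$ influence at least $\tau/2$ for some function $\mathbf 1[B(v,y,\cdot)=b]$. Each list has at most $2d|V||\mathcal R|/\tau$ entries. If $j$ has influence above $\tau$ for some $F_{x,v,b}$, convexity of influences puts $\pi_{xy}(j)$ on the list of at least a fraction $\tau/2$ of the neighbors $y$. Assign such a $j$ to $x$, and a random list entry to each $y$. If more than a fraction $\eta$ failed, the game would have value at least $\eta\tau^2/(4d|V||\mathcal R|)$. We choose $\zeta$ below this number.

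Take $\varepsilon$ so small that $\kappa_\eta\sqrt\varepsilon-\varepsilon>\varepsilon^{2/3}$. For typical $x$, inequality (8) shows that no mean $\mathbb EF_{x,v,b}$ lies in $[\eta,1-\eta]$. For each $v$, these means sum to $1$, so some $b_{x,v}$ has mean greater than $1-\eta$.

The map $v\mapsto b_{x,v}$ is a labeling of the given instance, and so costs at least $c^*$. Given $x$, a main hyperedge carries exactly these sets with probability at least $1-|V|\eta$. Hence $B$ costs at least
$$(1-|V|\eta)\bigl(1-\eta-c^*\varepsilon^{1/12}\bigr)\,c^*.$$
For small enough $\eta$, $\varepsilon$ and $\zeta$, the ratio of this bound to the completeness bound exceeds $\gamma$. ∎
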